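# How Many Principal Components Survive a Mean Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean shift adds a few principal components, and it also rotates all the others. Mean-Shift PCA deletes the added ones. We ask how many of the original components can then be restored, by this or any other method. For the Gaussian spiked mixture in dimension proportional to the sample size $n$, the span of the first $K$ clean components can be recovered in Frobenius norm if and only if $K=o(n/(\log n)^{3/2})$. The squared error of Mean-Shift PCA has order $(K/n)^{2/3}\log K$, and no estimator improves this order. We find the exact constant, the limiting law of the principal angles, and the best possible constant when the group labels are known. Individually, only $o(n)$ components can be recovered. The logarithm is a form of Anderson's orthogonality catastrophe, which we prove for sample covariance matrices from the upper spectral edge into the bulk.

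## 1 Introduction

Li, Li and Yao (2026) study PCA when some groups of samples have been translated by unknown vectors. Their algorithm, Mean-Shift PCA (MS-PCA), adds a knockoff mean, deletes the spiked components whose eigenvalues move, and keeps the others. Their Theorem 3.11 states that every clean eigenvector satisfies the contaminated eigenvalue equation up to a residual $O_P(n^{-1/2})$. They interpret this as stability of most principal components.

A small residual controls an angle only if it is smaller than the eigenvalue spacing. After the finitely many spikes, typical spacings are $n^{-2/3}$ or less. The residual bound therefore leaves a basic question open: *how many clean principal components can be recovered?*

**Problem Formulation.** We observe the $d\times n$ matrix
$$\widetilde X=X+\sum_{j=1}^k\mu_j\gamma_j^\top=X+\sqrt n\,V\Theta W^\top,\qquad X=\Sigma^{1/2}Z .$$
The vectors $\gamma_j\in\{0,1\}^n$ are deterministic indicators of disjoint nonempty groups, and $W$ has columns $\gamma_j/\|\gamma_j\|$. The columns of $V$ are the shift directions, and $\Theta=\operatorname{diag}(\sqrt{h_j})$ contains the strengths.

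Put $S=XX^\top/n$ and $\widetilde S=\widetilde X\widetilde X^\top/n$. Let $(\lambda_i,u_i)$ be the eigenpairs of $S$ in decreasing order. As in Li et al. (2026), the targets are the clean *sample* components $u_i$. We also study the projections $P_K=\sum_{i\le K}u_iu_i^\top$.

**Contribution.**

- **Exact error.** We determine the Frobenius error and the principal-angle law of MS-PCA for $K$ growing at any rate, up to a fixed fraction of the rank.
- **Optimality.** We prove a lower bound of the same order for all estimators. With known labels, averaging over suitable knockoff means attains its constant.
- **Individual components.** For a typical component among the first $K$, the best achievable angle has order $(K/n)^{1/3}$. In the sense of angles, most components are therefore not stable.

**Paper Organization.** Section 2 describes the estimators, Section 3 states the results, and Section 4 evaluates the constants in an example. Section 5 discusses limitations. All proofs are in the appendices.

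### 1.1 Related Work

**Eigenvectors of Spiked Models.** Benaych-Georges and Nadakuditi (2012) describe outlier singular vectors. Bloemendal et al. (2016) show that non-outlier eigenvalues stick to unperturbed ones, and they study non-outlier eigenvectors along deterministic directions. Bao, Wang and Zhu (2026) treat critical deformations. Our question concerns two strongly dependent random eigenbases, across a gap of a single eigenvalue spacing.

**Orthogonality Catastrophe.** Anderson (1967) found that a local perturbation moves the spectral projection of a Fermi gas by a logarithmically divergent amount. For Schrödinger operators, rigorous results include the one-dimensional asymptotics of Küttler, Otte and Spitzer (2014) and the one-sided bounds of Gebert et al. (2016).

The closest theorem is that of Pushnitski (2015); see also Frank and Pushnitski (2015). It gives the eigenvalue density of a difference of *smoothed* spectral projections at a *fixed* energy, for operators with absolutely continuous spectrum. The shape of our angle law comes from that work. We treat sharp projections of finite random matrices, at a prescribed index that may approach the edge. This determines the cutoff $\log K$ and hence the recovery threshold.

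For random matrices, the phenomenon has been studied by perturbative and numerical methods (Vallejos et al., 2002; Hentschel et al., 2005; Allez and Bouchaud, 2012). We know of no earlier proof in this setting, and of no earlier lower bound over estimators.

**Local Laws.** Lemma E.1 adapts the loop-equation argument of Bourgade, Mody and Pain (2022) to Wishart matrices. The extension to general data uses Knowles and Yin (2017) and Tao and Vu (2012).

## 2 Methodology

**Deleting the Mean-Shift Components.** Write
$$c=d/n,\qquad \lambda_\pm=(1\pm\sqrt c)^2,\qquad g(h)=(1+h)(c+h)/h .$$
Each of the $k_+$ shifts with $h_j>\sqrt c$ creates an outlier of $\widetilde S$ near $g(h_j)$. We analyze the intended output of MS-PCA, in which exactly these $k_+$ eigenvectors are deleted. Let $\hat u_1,\hat u_2,\dots$ be the remaining ones in order, and put $\hat P_K=\sum_{i\le K}\hat u_i\hat u_i^\top$.

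**A Common Reference Matrix.** Set $Y=XW/\sqrt n$ and $\widetilde Y=\widetilde XW/\sqrt n=Y+V\Theta$. Then
$$S=S_0+YY^\top,\qquad \widetilde S=S_0+\widetilde Y\widetilde Y^\top,\qquad S_0=X(I-WW^\top)X^\top/n .$$
In the Gaussian model below, $S_0$ is independent of $(Y,\widetilde Y)$. Given $\widetilde X$, the columns of $Y$ are independent, with
$$y_j\sim N\big((d/h_j)C_j\tilde y_j,\ C_j\big),\qquad C_j=\big(n\Sigma^{-1}+(d/h_j)I\big)^{-1}.\tag{1}$$
This gives an oracle benchmark that also works by adding random means.

> **Algorithm 1: Averaging over knockoff means**
>
> 1. **Input:** $\widetilde X$, the labels, $\Sigma$, $\Theta$, and integers $K,N$.
> 2. Draw $Y^{(1)},\dots,Y^{(N)}$ independently from (1).
> 3. Compute the top-$K$ PCA projection $P^{(l)}$ of $\widetilde X+\sqrt n\,(Y^{(l)}-\widetilde Y)W^\top$.
> 4. **Output:** $\bar P=N^{-1}\sum_l P^{(l)}$.

## 3 Theoretical Results

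**Assumption 3.1.** We have $c\to c_\infty\in(0,\infty)$ and $\Sigma=I+\sum_{i\le r}\ell_ie_ie_i^\top$ with orthonormal $e_i$. The integers $r\ge0$, $k\ge1$ and the numbers $\ell_i,h_j>0$ are fixed. Also $K\to\infty$, with $K\le(1-\varepsilon)\min(d,n)$ for a fixed $\varepsilon>0$.

**Notation.** Let $\nu$ be the Marčenko–Pastur law with ratio $c$, and define $x_K$ by $\nu(x_K,\infty)=K/d$. Put
$$\Psi=\frac{(\lambda_+-x_K)(x_K-\lambda_-)}{4x_K}.$$
The square-root edge of $\nu$ gives $\Psi\asymp(K/n)^{2/3}$. More precisely,
$$\Psi\sim\Big(\frac{3\pi\sqrt c}{2(1+\sqrt c)}\,\frac Kn\Big)^{2/3}\qquad\text{when }K=o(n).$$
Let $b_{j,\pm}$ be the positive roots of
$$c\big(g(h_j)-x_K\big)b^4-\big((1+c)h_j+2c\big)b^2+h_j=0 .$$

### 3.1 Gaussian Mean-Shift Mixture

**Assumption 3.2.** The entries of $Z$ and $\sqrt d\,V$ are independent standard Gaussians. The numbers $\sqrt{c_\infty},\ell_1,\dots,\ell_r,h_1,\dots,h_k$ are distinct, and every $\ell_i>\sqrt{c_\infty}$.

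Both assumptions are in force in this subsection. The shifts may lie on either side of the detection threshold.

**Theorem 3.3 (Error of MS-PCA).**
$$\|\hat P_K-P_K\|_F^2=(1+o_P(1))\,\frac{2A_K}{\pi^2}\,\Psi\log K,\qquad A_K=\sum_{j=1}^k\frac{(1+c)h_j+2c}{c\,(g(h_j)-x_K)} .$$
If $\phi_1,\dots,\phi_K$ are the principal angles between the two subspaces, then for every fixed $y>0$,
$$\frac{\#\{i:\sin\phi_i>y\sqrt\Psi\}}{\log K}=\frac1{\pi^2}\sum_{j,\pm}\operatorname{arccosh}\max\Big(1,\frac{b_{j,\pm}}y\Big)+o_P(1).$$

In the next results, an *estimator* is any possibly randomized function of $\widetilde X$, the labels, $\Sigma$ and $\Theta$.

**Theorem 3.4 (Best Possible Error).** Let
$$\mathcal R=\frac{2A^*}{\pi^2}\,\Psi\log K,\qquad A^*=\sum_{j=1}^k\Big(1-\frac{c^2}{(c+h_j)^2}\Big).$$
For every sequence of matrix-valued estimators $Q$ and every $\delta>0$,
$$\mathbb P\big(\|Q-P_K\|_F^2\le(1-\delta)\mathcal R\big)\to0 .$$
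For fixed $N$, Algorithm 1 satisfies $\|\bar P-P_K\|_F^2=(1+1/N+o_P(1))\mathcal R$.

**Corollary 3.5 (Recovery Threshold).** An estimator with $\|Q-P_K\|_F\to0$ in probability exists if and only if
$$K=o\big(n/(\log n)^{3/2}\big).$$
In that case $\hat P_K$ is such an estimator.

*Proof.* Both $A_K$ and $A^*$ are bounded above and away from zero. The condition on $K$ is equivalent to $\Psi\log K\to0$. ∎

**Theorem 3.6 (Individual Components).** Let $\iota$ be uniform on $\{1,\dots,K\}$ and independent of everything else. For any unit-vector estimators $\check u_1,\dots,\check u_K$,
$$\frac{\sin\angle(\hat u_\iota,u_\iota)}{(K/n)^{1/3}}=O_P(1),\qquad \frac{(K/n)^{1/3}}{\sin\angle(\check u_\iota,u_\iota)}=O_P(1).$$

**Remark 3.7.** There are thus three regimes.

- If $K\ll n/(\log n)^{3/2}$, the whole subspace is recovered.
- If $n/(\log n)^{3/2}\ll K\ll n$, almost all of the first $K$ components are recovered individually. Yet every estimate of their span has diverging Frobenius error.
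- If $K\asymp n$, no method recovers a positive fraction of them with vanishing angle.

### 3.2 General Data

In the bulk, the error law needs neither Gaussian data nor random shift directions.

**Theorem 3.8 (Universality).** Suppose Assumption 3.1 holds and $K\ge\varepsilon n$. Let the entries of $Z$ be i.i.d. from a fixed law with mean zero, variance one and all moments finite. Let $V$ be deterministic, with $V^\top V\to I$ and $V^\top e_i\to0$. Then both conclusions of Theorem 3.3 hold, whichever set of at most $k$ eigenvectors of $\widetilde S$ is deleted.

## 4 Example

Take $c=1$, $\ell_1=2$ and $h_1=4$, as in the experiments of Li et al. (2026). Then $\Psi=1-x_K/4$, $A_K=10/(6.25-x_K)$ and $A^*=0.96$.

For $K=o(n)$, the squared error of MS-PCA is about $4.6$ times the oracle optimum. For $K=n/2$ we have $x_K\approx0.653$, and the two errors are about $0.30\log K$ and $0.16\log K$. These numbers come from the asymptotic formulas; no simulation is involved.

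## 5 Conclusion

Deleting the mean-shift spikes restores far more than the spiked components, and it does so at the optimal rate. The error that remains is unavoidable in order, because the shift hides part of the sampling noise in each group mean.

Our sharp lower-bound constant is attained with known labels. The bound remains valid without labels, but we do not determine the best constant in that case. Near the edge, our proof also requires Gaussian data and non-critical shifts.

## A Proof of Theorem 3.3

### A.1 Notation and known facts

"Whp" means with probability tending to one. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S_0$. Put $R_0(z)=(S_0-z)^{-1}$ and $m_0=d^{-1}\operatorname{tr}R_0$. Define
$$\rho=(K/n)^{1/3},\qquad \Delta=\frac1{n\rho}=\frac{\rho^2}{K},\qquad \kappa=\varepsilon_0\rho^2,\qquad J=[x_K-4\kappa,\lambda_+].$$
Near $x_K$, the density has order $\rho$ and the eigenvalue spacing has order $\Delta$. Also $\lambda_+-x_K\asymp\Psi\asymp\rho^2$. Fix $\varepsilon_0\le1/4$ so small that $x_K+4\kappa\le\lambda_+$ and $J$ stays away from $\lambda_-$.

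The Stieltjes transform $m$ of $\nu$ solves $czm^2+(z+c-1)m+1=0$. Its boundary values satisfy, for $x\in J$,
$$|m(x)|^2=\frac1{cx},\qquad d\operatorname{Re}m(x)=\frac{n-d}{2x}-\frac n2,\qquad \operatorname{Im}m(x_K)=\frac{\sqrt\Psi}{c\sqrt{x_K}}.\tag{2}$$
In particular, $m(\lambda_+)=-1/(c+\sqrt c)$. Above $J$, the function $m$ is $\frac12$-Hölder and $|m'(z)|\le C|z-\lambda_+|^{-1/2}$. From (2),
$$|1+cm(x)|^2=\frac1x,\qquad |1+(c+h)m(x)|^2=\frac{h\,(g(h)-x)}{cx}.\tag{3}$$
For $h=h_j$ both are bounded away from zero, because $g(h)-\lambda_+=(h-\sqrt c)^2/h$.

We use two known facts.

- The matrices $S_0$ and $S$ have $r$ outliers, at $g(\ell_i)+o_P(1)$. The matrix $\widetilde S$ has outliers at these locations and $k_+$ more, at $g(h_j)+o_P(1)$ for $h_j>\sqrt c$. All other eigenvalues are at most $\lambda_++o_P(1)$ (Baik and Silverstein, 2006; Li et al., 2026, Theorem 3.5).
- The top eigenvalue of $ZZ^\top/n$ is $\lambda_++O_P(n^{-2/3})$ (Johnstone, 2001). By interlacing, $s_{r+1}\le\lambda_++O_P(n^{-2/3})$.

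We treat two pairs $(Y_1,Y_2)$ together:

- **Case I:** $(Y,\widetilde Y)$.
- **Case II:** two conditionally independent draws from (1).

For $a=1,2$, let $S_a=S_0+Y_aY_a^\top$, with resolvent $R_a$. If $Y_a=\widetilde Y$, set $\Pi_a=\hat P_K$ and $k_a=k_+$. Otherwise, let $\Pi_a$ be the top-$K$ projection of $S_a$ and set $k_a=0$.

The matrix $U=[Y_1,Y_2]$ is centered Gaussian and independent of $S_0$. Its columns satisfy $\mathbb E\,U_\alpha U_\beta^\top=d^{-1}(\Gamma_{\alpha\beta}I+F_{\alpha\beta})$, where $F_{\alpha\beta}$ has bounded norm and rank at most $r$. The matrix $\Gamma$ has one $2\times2$ block for each group:
$$\begin{pmatrix}c&c\\c&c+h_j\end{pmatrix}\ \text{in Case I},\qquad \begin{pmatrix}c&cq_j\\cq_j&c\end{pmatrix}\ \text{in Case II},\qquad q_j=\frac c{c+h_j}.$$
The variance formula for Gaussian quadratic forms gives, for any matrix $B$ determined by $S_0$,
$$\mathbb E\big[\|U^\top BU-d^{-1}(\operatorname{tr}B)\Gamma\|^2\mid S_0\big]\le C\|B\|_F^2/n^2.\tag{4}$$
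Put $G(z)=U^\top R_0(z)U$. The Woodbury identity gives
$$R_a=R_0-R_0Y_aT_aY_a^\top R_0,\qquad T_a=(I+Y_a^\top R_0Y_a)^{-1}.\tag{5}$$
Hence $R_2-R_1=R_0U\,\mathcal T\,U^\top R_0$ with $\mathcal T=\operatorname{diag}(T_1,-T_2)$.

Let $\mathcal T_*$ be the value of $\mathcal T$ when $G$ is replaced by $m(x_K)\Gamma$. It is diagonal, and bounded by (3). Let $b_1,\dots,b_{2k}$ be the singular values of $\Gamma^{1/2}\mathcal T_*\Gamma^{1/2}/(c\sqrt{x_K})$.

### A.2 The main term

For real $\tau$ and $0<\eta_0<\eta_1$, define the real symmetric matrix
$$D=\frac1{2\pi}\int_{\eta_0\le|t|\le\eta_1}(R_2-R_1)(\tau+\mathrm it)\,dt .$$

**Lemma A.1.** Suppose that $\eta_1/\eta_0\to\infty$ and
$$\sup_{\eta_0\le t\le\eta_1}\Big(\|G(\tau+\mathrm it)-m(x_K)\Gamma\|+t\|G'(\tau+\mathrm it)\|\Big)=o_P(\rho).\tag{6}$$
Then for every even $p\ge2$,
$$\frac{\operatorname{tr}D^p}{\Psi^{p/2}\log(\eta_1/\eta_0)}=\frac1{\pi^2}\sum_l\int_{\mathbb R}\Big(\frac{b_l}{\cosh u}\Big)^p du+o_P(1).$$

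*Proof.* For $z=\tau+\mathrm it$ and $z'=\tau+\mathrm it'$, let
$$H(t,t')=U^\top R_0(z)R_0(z')U=\frac{G(z)-G(z')}{z-z'} .$$
We claim that, uniformly,
$$H(t,t')=\frac{2\operatorname{Im}m(x_K)\,\Gamma\,\mathbf 1_{tt'<0}+o_P(\rho)}{|t|+|t'|}.$$
If $1/2\le t/t'\le2$, this follows from the derivative bound in (6). Otherwise $|t-t'|\ge(|t|+|t'|)/3$, and it follows from the first bound and $G(\bar z)=\overline{G(z)}$. Also $\mathcal T=\mathcal T_*+o_P(1)$ for $t>0$, with the conjugate value for $t<0$.

With cyclic indices,
$$\operatorname{tr}D^p=(2\pi)^{-p}\int\operatorname{tr}\prod_{j=1}^p\mathcal T(\tau+\mathrm it_j)H(t_j,t_{j+1})\,dt_1\cdots dt_p .$$
Only the two alternating sign patterns contribute at leading order. By (2), each has coefficient
$$(2\operatorname{Im}m(x_K))^p\operatorname{tr}(\mathcal T_*\Gamma\overline{\mathcal T_*}\Gamma)^{p/2}=2^p\Psi^{p/2}\sum_lb_l^p .$$
Therefore
$$\operatorname{tr}D^p=\frac{2\Psi^{p/2}}{\pi^p}\Big(\sum_lb_l^p+o_P(1)\Big)\int_{[\eta_0,\eta_1]^p}\prod_j\frac{dt_j}{t_j+t_{j+1}} .$$
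The substitution $t_j=e^{u_j}$ turns the kernel into $\varphi(u_j-u_{j+1})$, where $\varphi(u)=1/(2\cosh(u/2))$. The integral is thus asymptotic to $\log(\eta_1/\eta_0)\,\varphi^{*p}(0)$. The Fourier transform of $\varphi$ is $\pi/\cosh(\pi\xi)$, so $\varphi^{*p}(0)=\frac12\pi^{p-2}\int\cosh^{-p}u\,du$. ∎

### A.3 Choice of scales

Set
$$L=(\log K)^{1/100},\qquad \tau=\tfrac12(s_K+s_{K+1}),\qquad \eta_0=L^2\Delta,\qquad \eta_1=\rho^2/L .$$
Then $\log(\eta_1/\eta_0)\sim\log K$. Let $J_0=\{x:|x-x_K|\le\Delta\log^2K\}$. By Lemma E.2, $s_K,s_{K+1}\in J_0$ whp. Define
$$\Lambda_*=1+\sup_{x\in J_0,\ \Delta\le t\le\kappa}\big(nt\,|m_0-m|+nt^2|m_0'-m'|\big)(x+\mathrm it).$$
Cover this region by $O(\log^2K)$ discs, each with radius a quarter of the height of its center. Apply Cauchy's estimate, subharmonicity and Lemma E.1 on the doubled discs. This gives $\mathbb E\Lambda_*^p\le C_p\log^2K$ for every $p$.

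Taking $p=1000$ shows $\mathbb E\Lambda_*^2=o(L)$. By Markov's inequality and Lemma E.3, whp
$$\Lambda_*\le L,\qquad s_K-s_{K+1}\ge\Delta/L .\tag{7}$$
From now on we condition on an $S_0$ for which these events hold.

To verify (6), let $\eta_0\le t\le\eta_1$. At $\tau+\mathrm it$, (7) gives $|m_0-m|+t|m_0'-m'|\le\rho/L$. Regularity of $m$ gives $|m-m(x_K)|+t|m'|=o(\rho)$. In particular, $\operatorname{Im}m_0\le C\rho$.

Put $E(t)=(G-m_0\Gamma)(\tau+\mathrm it)$. Since $\|R_0^{j+1}\|_F^2\le d\operatorname{Im}m_0/t^{2j+1}$, (4) yields
$$\mathbb E\big[t^j\|E^{(j)}(t)\|\mid S_0\big]\le C\rho\sqrt{\Delta/t},\qquad j=0,1,2 .$$
Bound each of $E$ and $tE'$ by its value at $\eta_1$ plus the integral of the norm of its derivative. Their suprema then have expectation at most $C\rho\sqrt{\Delta/\eta_0}=C\rho/L$. This proves (6).

### A.4 The remainder

We show that
$$\|\Pi_2-\Pi_1-D\|_F=o_P(\rho\sqrt{\log K})=o_P(\rho L^{50}).\tag{8}$$
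By passing to subsequences, it suffices to treat two ranges.

**Range $\rho\ge L^{-10}$.** Let $\psi(x)=\frac12+\frac1\pi\arctan((x-\tau)/\eta_0)$. By interlacing, $\Pi_a$ differs from $\mathbf 1(S_a>\tau)$ by bounded rank. Also
$$|\psi(x)-\mathbf 1_{x>\tau}|^2\le \frac{C\eta_0^2}{(x-\tau)^2+\eta_0^2}.$$
Interlacing therefore gives
$$\|\Pi_a-\psi(S_a)\|_F^2\le C\big(1+d\eta_0\operatorname{Im}m_0(\tau+\mathrm i\eta_0)\big)\le CL^2 .$$
Next,
$$\psi(S_2)-\psi(S_1)-D=\frac1{2\pi}\int_{|t|>\eta_1}(R_2-R_1)(\tau+\mathrm it)\,dt .$$
The integrand has rank at most $2k$ and norm at most $\min(2/|t|,\|U\|^2/t^2)$. The integral thus has Frobenius norm $O_P(\log(1/\eta_1))=O_P(\log L)$. Since $\rho L^{50}\ge L^{40}$, (8) follows.

**Range $\rho<L^{-10}$.** Consider the rectangle with corners $\tau\pm\mathrm i\eta_1$ and $\lambda_++2\rho^2\pm\mathrm i\eta_1$. Whp $s_{r+1}\le\lambda_++\rho^2$, and the $r$ outliers of $S_0$ lie a fixed distance to the right of the rectangle.

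Write the difference of the Riesz projections of $S_2$ and $S_1$ as an integral over this rectangle. The part of the left side with $|t|\ge\eta_0$ contributes $D$. For the rest, apply Lemma E.4, whose hypotheses follow from (7).

- On the left side with $|t|\le\eta_0$, take $w=\tau+\mathrm i\Delta$ and $M=CL^2$. The contribution is $O_P(L^{12}\rho)$.
- On the other three sides, take $w=\tau+\mathrm i\kappa$ and $M=CL$. The contribution is $O_P(L^5\rho)$.

The same lemma shows that the rectangle encloses exactly the eigenvalues of $S_a$ with indices $r+k_a+1,\dots,K+k_a$. Hence $\Pi_a$ is the Riesz projection plus the projection $O_a$ onto the $r$ covariance outliers.

Let $O_0$ be the projection onto the outliers of $S_0$. For eigenpairs $(\lambda,u)$ of $S_a$ and $(s,o)$ of $S_0$,
$$(\lambda-s)\,u^\top o=u^\top Y_aY_a^\top o,\qquad \|Y_a^\top o\|=O_P(n^{-1/2}).$$
The eigenvalues of $S_a$ not belonging to $O_a$ are separated from $s_1,\dots,s_r$ by a constant. Summing squares gives $\|O_a-O_0\|_F=O_P(n^{-1/2})=O_P(\rho)$. This proves (8).

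### A.5 Conclusion of the proof

Lemma A.1 with $p=2$, together with (8), gives in both cases
$$\|\Pi_2-\Pi_1\|_F^2=\frac2{\pi^2}\Big(\sum_lb_l^2+o_P(1)\Big)\Psi\log K.\tag{9}$$

For the counting law, pass to a subsequence on which the $b_l$ converge. Let $\sigma_i$ be the singular values of $D/\sqrt\Psi$. By Lemma A.1, the moments of $(\log K)^{-1}\sum_i\sigma_i^2\delta_{\sigma_i^2}$ converge in probability to those of a compactly supported atomless measure. The measures therefore converge weakly, and
$$\frac{\#\{i:\sigma_i>y\}}{\log K}=\frac2{\pi^2}\sum_l\operatorname{arccosh}\max(1,b_l/y)+o_P(1).$$
For fixed $\delta>0$, the remainder in (8) has $o_P(\log K)$ singular values above $\delta\sqrt\Psi$. Weyl's inequality and continuity in $y$ transfer the count to $\Pi_2-\Pi_1$. The nonzero singular values of this difference are the nonzero $\sin\phi_i$, each repeated twice.

It remains to compute the $b_l$. Write $x=x_K$ and $m=m(x)$. For a block $\left(\begin{smallmatrix}\alpha&\chi\\\chi&\beta\end{smallmatrix}\right)$ of $\Gamma$, put $t_1=(1+\alpha m)^{-1}$ and $t_2=(1+\beta m)^{-1}$. Taking the Frobenius norm and the determinant gives
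$$c^2x\,(b_+^2+b_-^2)=\alpha^2|t_1|^2+\beta^2|t_2|^2-2\chi^2\operatorname{Re}(t_1\bar t_2),\qquad c^2x\,b_+b_-=(\alpha\beta-\chi^2)|t_1t_2| .$$
In Case I, use (3) and the following consequence of (2):
$$\operatorname{Re}\big[(1+cm)(1+(c+h)\bar m)\big]=\frac{2c+h(1+c-x)}{2cx}.$$
The result is
$$b_+^2+b_-^2=\frac{(1+c)h+2c}{c\,(g(h)-x)},\qquad b_+^2b_-^2=\frac h{c\,(g(h)-x)} .$$
These are the roots defined in Section 3, which proves Theorem 3.3. ∎

## B Proof of Theorem 3.4

In Case II, the same computation gives $b_+^2+b_-^2=2(1-q_j^2)$. We use the standard Bayesian device of comparing independent posterior draws.

Given $\widetilde X$, the projections $P^{(0)}=P_K,P^{(1)},\dots,P^{(N)}$ are i.i.d. By (9),
$$\|P^{(l)}-P^{(l')}\|_F^2=(2+o_P(1))\mathcal R\qquad(l\ne l').$$
For any matrix $Q$, the variance decomposition therefore reads
$$\frac1N\sum_{l=1}^N\|Q-P^{(l)}\|_F^2=\|Q-\bar P\|_F^2+\Big(1-\frac1N+o_P(1)\Big)\mathcal R,\tag{10}$$
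with an error term that does not depend on $Q$. Taking $Q=P_K$ proves the claim about Algorithm 1.

Now let $Q$ be an estimator and fix $N>1/\delta$. By (10), the probability that $\|Q-P^{(l)}\|_F^2\le(1-\delta)\mathcal R$ for all $1\le l\le N$ tends to zero. Given $(\widetilde X,Q)$, these $N$ events are independent, and each has the same conditional probability as the event for $l=0$. Jensen's inequality gives
$$\mathbb P\big(\|Q-P_K\|_F^2\le(1-\delta)\mathcal R\big)^N\to0 .\qquad∎$$

## C Proof of Theorem 3.6

**Upper bound.** The claim is trivial along subsequences where $\rho$ is bounded below, so assume $\rho\to0$. Let $J'=[x_K-4\kappa,\lambda_+-\Delta]$. By Lemma E.2, whp $\iota>r+1$ and $s_\iota,s_{\iota+1}\in J'$.

Let $\Lambda(x)$ be as in Appendix E. Split $J'$ into intervals of length between $\Delta/2$ and $\Delta$. By (13) and Lemma E.1,
$$\mathbb E\sum_i\mathbf 1_{J'}(s_i)\Lambda(s_i)^2\le\frac C\Delta\int_{J'}\mathbb E\Lambda(x)^3dx\le CK .$$
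So $\Lambda(s_\iota)=O_P(1)$. By Lemma E.3, the probability that a gap adjacent to $s_\iota$ is below $\delta\Delta$ is at most $C\delta+o(1)$.

Take a large constant $M$. With probability as close to one as we wish, Lemma E.4 with $w=s_\iota+\mathrm i\Delta$ applies on the circle $|z-s_\iota|=\Delta/M$. This circle encloses only the $\iota$-th eigenvalues of $S_0$ and $S$, and the $(\iota+k_+)$-th eigenvalue of $\widetilde S$. The last of these has eigenvector $\hat u_\iota$. Integrating the resolvents gives $\|\hat u_\iota\hat u_\iota^\top-u_\iota u_\iota^\top\|_F=O_P(\rho)$.

**Lower bound.** Whp $i=\iota$ satisfies $r+k<i<K-k$. The eigenvectors of $S_0$ with indices $i,\dots,i+k+1$ span a space of dimension $k+2$. In it choose $k$ orthonormal vectors orthogonal to both $\check u_i$ and $S_0\check u_i$, and make them the columns of $B$. This choice depends only on $i$, $\widetilde X$ and the estimator.

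The eigenvalue equation gives
$$B^\top Y\,Y^\top u_i=B^\top(\lambda_i-S_0)u_i=B^\top(\lambda_i-S_0)\big(u_i-\langle u_i,\check u_i\rangle\check u_i\big).$$
Since $s_i\le\lambda_i\le s_{i-k}$,
$$\sigma_{\min}(B^\top Y)\,\|Y^\top u_i\|\le(s_{i-k}-s_{i+k+1})\sin\angle(\check u_i,u_i).\tag{11}$$
We estimate the three factors other than the sine.

1. By (1), the columns of $\sqrt nB^\top Y$ are conditionally independent Gaussians with covariance bounded below. Each is within $\delta$ of the span of the others with probability at most $C\delta$. Hence $1/\sigma_{\min}(B^\top Y)=O_P(\sqrt n)$.
2. We have $Y^\top u_i=\sqrt{\lambda_i}\,W^\top v_i$, where the right singular vector $v_i$ of $X$ is uniform on the sphere up to sign. Since $\lambda_i\ge s_K$ is bounded below whp, $1/\|Y^\top u_i\|=O_P(\sqrt n)$.
3. The sum of $s_{i-k}-s_{i+k+1}$ over the allowed $i$ is at most $(2k+1)(s_{r+1}-s_K)=O_P(\rho^2)$. For the random index, this difference is therefore $O_P(\Delta)$.

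By (11), $1/\sin\angle(\check u_\iota,u_\iota)=O_P(n\Delta)=O_P(1/\rho)$. ∎

## D Proof of Theorem 3.8

Here $\rho\asymp1$, and the quantities in (3) are bounded below at $x_K$ for every fixed $h>0$. Fix a small $\delta>0$. Put $T=ZZ^\top/n$ and $R=(T-z)^{-1}$. We use two published results.

- *Isotropic law* (Knowles and Yin, 2017). Let $v,v'\in\mathbb R^d$ and $w,w'\in\mathbb R^n$ be bounded and deterministic. Then, up to errors $o_P(1)$,
$$v^\top Rv'=m\,v^\top v',\qquad \frac{v^\top RZw}{\sqrt n}=0,\qquad \frac{w^\top Z^\top RZw'}n=\frac{cm}{1+cm}\,w^\top w'.$$
This holds uniformly for $\operatorname{Re}z$ in a compact part of the bulk and $n^{-1+\delta/2}\le\operatorname{Im}z\le1$.
- *Gap theorem* (Tao and Vu, 2012, Theorem 18). Whp the $K$-th and $(K+1)$-th eigenvalues of $T$ differ by at least $n^{-1-\delta}$.

The matrices $S$ and $\widetilde S$ differ from $T$ by bounded rank, so they have $O(1)$ eigenvalues in this gap. Choose $\tau$ in the gap at distance at least $\eta_*=n^{-1-\delta}/C$ from both spectra. Then $\tau=x_K+o_P(1)$. Moreover, $P_K$ and $\hat P_K$ differ by bounded rank from the spectral projections above $\tau$. Set $\eta_0=n^{-1+\delta}$ and $\eta_1=n^{-\delta}$.

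In the notation of Case I,
$$R_1=\Sigma^{-1/2}\Big(T-z+z\sum_i\tfrac{\ell_i}{1+\ell_i}e_ie_i^\top\Big)^{-1}\Sigma^{-1/2}.$$
Apply the Woodbury identity. Its limiting denominators $1+\ell_i^{-1}+zm$ have imaginary parts bounded below. Also $\Sigma^{-1/2}Y=ZW/\sqrt n$ and $\Sigma^{-1/2}V=V+o(1)$. The isotropic law thus gives, up to $o_P(1)$,
$$V^\top R_1V=mI,\qquad V^\top R_1Y=0,\qquad Y^\top R_1Y=\frac{cm}{1+cm}I .$$
The identity $R_0=R_1+R_1Y(I-Y^\top R_1Y)^{-1}Y^\top R_1$ now yields $G=m\Gamma+o_P(1)$. With Cauchy's estimate this gives (6). Lemma A.1, whose proof is not specific to Gaussian data, applies with $\log(\eta_1/\eta_0)=(1-2\delta)\log n$.

The remainder is
$$\mathbf 1(\widetilde S>\tau)-\mathbf 1(S>\tau)-D=\frac1{2\pi}\int_{|t|\notin[\eta_0,\eta_1]}(R_2-R_1)(\tau+\mathrm it)\,dt .$$
It equals $f(\widetilde S)-f(S)$ for a function with $|f|\le\frac12$, so its operator norm is at most one. The integrand has rank at most $2k$ and norm at most $\min(2/\eta_*,\,2/|t|,\,\|U\|^2/t^2)$. The trace norm of the remainder, and hence its squared Frobenius norm, is thus at most $C\delta\log n+O_P(1)$.

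Argue as in A.5, letting first $n\to\infty$ and then $\delta\to0$. ∎

## E Mathematical Tools

Assumptions 3.1 and 3.2 hold throughout this appendix.

**Lemma E.1 (Local law).** For every $p\ge1$, $x\in J$ and $0<\eta\le1$,
$$\|(m_0-m)(x+\mathrm i\eta)\|_{L^p}\le C_p/(n\eta).$$

*Proof.* Let $z=x+\mathrm i\eta$, and let $T,R$ be as in Appendix D. Since $S_0-T$ has bounded rank, we may replace $m_0$ by $f=d^{-1}\operatorname{tr}R$. Put
$$Q=czf^2+(z+c-1)f+1=cz(f-m)(f-\check m),\qquad \check m=1/(czm).$$
The function $1+zm$ is the Stieltjes transform of the semicircle density $t\,d\nu(t)$. It follows that $-\operatorname{Im}\check m\asymp|z-\lambda_+|^{1/2}\asymp|m-\check m|$.

Write $e=|f-m|$ and $\beta=e+|m-\check m|$. Since $\operatorname{Im}f>0$, we have $|f-\check m|\asymp\beta$. Thus
$$|Q|\asymp e\beta,\qquad \operatorname{Im}f+\eta+|\partial_fQ|\le C\beta.\tag{12}$$
Apply Gaussian integration by parts to $1+zf=(dn)^{-1}\sum_{i,l}Z_{il}(RZ)_{il}$. For a polynomial $F(f,\bar f)$ this gives
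$$\mathbb E[QF]=-\frac1{dn}\mathbb E[F\operatorname{tr}TR^2]-\frac2{d^2n}\mathbb E\big[\partial_fF\operatorname{tr}TR^3+\partial_{\bar f}F\operatorname{tr}TR\bar R^2\big].$$
Summing over the eigenvalues $\lambda$ of $T$,
$$d^{-1}\sum\frac{\lambda}{|\lambda-z|^2}\le C\Big(1+\frac{\operatorname{Im}f}\eta\Big)\le \frac{C\beta}\eta .$$
So the first trace is at most $Cd\beta/\eta$ in modulus, and the other two are at most $Cd\beta/\eta^2$. With $F=Q^{p-1}\bar Q^p$ for an integer $p$,
$$\mathbb E|Q|^{2p}\le C\,\mathbb E\Big[\frac\beta{n\eta}|Q|^{2p-1}+\frac{\beta^2}{(n\eta)^2}|Q|^{2p-2}\Big].$$
Hölder's inequality gives $\|Q\|_{2p}\le C\|\beta\|_{2p}/(n\eta)$. On the other hand, $\beta-e$ is a nonnegative constant, so (12) gives $\|e\|_{2p}\|\beta\|_{2p}\le C\|Q\|_{2p}$. Divide by $\|\beta\|_{2p}$. ∎

**Lemma E.2 (Counting).** For deterministic $x\in J$,
$$\#\{i:s_i>x\}=d\cdot\nu(x,\infty)+O_P(\log K).$$

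*Proof.* The interval $[\lambda_+,\lambda_++\eta]$ contains at most $2d\eta\operatorname{Im}m_0(\lambda_++\mathrm i\eta)$ eigenvalues. Take $\eta$ to be a large multiple of $n^{-2/3}$. Lemma E.1 and the bound on $s_{r+1}$ show that $O_P(1)$ eigenvalues exceed $\lambda_+$.

For $[x,\lambda_+]$, integrate $d\,(m_0-m)/(2\pi\mathrm i)$ around the rectangle with corners $x\pm\mathrm i\kappa$ and $\lambda_+\pm\mathrm i\kappa$. By Lemma E.1, the part with $|\operatorname{Im}z|\ge\Delta$ is $O(\log K)$ in $L^1$.

On the short segment through $x$, the contribution of $m_0$ is, up to sign,
$$\frac1\pi\sum_i\arctan\frac\Delta{s_i-x}=\frac{d\Delta}\pi\big(\operatorname{Re}m_0+O(\operatorname{Im}m_0)\big)(x+\mathrm i\Delta).$$
Here we used $|\arctan(1/u)-u/(1+u^2)|\le C/(1+u^2)$. The same formula holds for $m$. Since $\operatorname{Im}m\le C\rho$ and $d\Delta\rho=c$, the difference is $O(1)$ in $L^1$. The segment through $\lambda_+$ is handled identically. ∎

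For $x\in J$, put $\Lambda(x)=1+\rho^{-1}|(m_0-m)(x+\mathrm i\Delta)|$, and let $\omega(u)=\Delta^2/(u^2+\Delta^2)$. For $x,x'\in J$ with $|x-x'|\le\Delta$,
$$\sum_l\omega(s_l-x)\le C\Lambda(x),\qquad \#\{l:|s_l-x|\le\Delta\}\le C\Lambda(x),\qquad \Lambda(x')\le C\Lambda(x).\tag{13}$$
Indeed, the sum equals $d\Delta\operatorname{Im}m_0(x+\mathrm i\Delta)$, and $|m_0(x'+\mathrm i\Delta)-m_0(x+\mathrm i\Delta)|\le C\operatorname{Im}m_0(x+\mathrm i\Delta)$. Note also that $\Lambda\le\Lambda_*$ on $J_0$.

**Lemma E.3 (Gap at a prescribed index).** Let $J'\subset[x_K-4\kappa,\lambda_+-\Delta]$ be an interval. For $i\le K$ and $0<\delta\le\frac12$,
$$\mathbb P(s_{i+1}\in J',\ s_i-s_{i+1}\le\delta\Delta)\le C\delta\,\mathbb E\big[\mathbf 1_{J'}(s_{i+1})\Lambda(s_{i+1})^2\big].$$

*Proof.* Given their eigenvectors $o_j$, the ordered nonzero eigenvalues of $S_0$ have density
$$p(s)\propto\prod_{j<l}(s_j-s_l)\prod_js_j^{(|d-n+k|-1)/2}\exp\big(-\tfrac n2s_j\,o_j^\top\Sigma^{-1}o_j\big).$$
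We have $o_j^\top\Sigma^{-1}o_j\le1$. Let sums over $l$ include any zero eigenvalues. For $s_j\in J$, (2) gives
$$\partial_j\log p\ \ge\ \sum_{l\ne j}\frac1{s_j-s_l}+d\operatorname{Re}m(s_j)-C\ \ge\ \sum_{l\ne j}\frac{\omega(s_j-s_l)}{s_j-s_l}-\frac{C\Lambda(s_j)}\Delta .$$
The second step uses $1/u=u/(u^2+\Delta^2)+\omega(u)/u$. The first terms of this splitting sum to $-d\operatorname{Re}m_0(s_j+\mathrm i\Delta)$.

For $j\le i$, put $\xi_j=\mathbf 1_{J'}(s_{i+1})\,(1-(s_j-s_{i+1})/\Delta)_+$. The density vanishes at collisions, so integration by parts in $s_1,\dots,s_i$ gives
$$\mathbb E\sum_{j\le i}(\partial_j\xi_j+\xi_j\partial_j\log p)=0 .$$
Write $\Lambda=\Lambda(s_{i+1})$. By (13), at most $C\Lambda$ of the $\xi_j$ are nonzero. The terms $\partial_j\xi_j$ and the error terms above therefore total at most $C\Lambda^2/\Delta$ in modulus.

A pair $j<l\le i$ contributes $(\xi_j-\xi_l)\omega(s_j-s_l)/(s_j-s_l)$. Its modulus is at most $\omega(s_j-s_l)/\Delta$, and it vanishes unless $\xi_l\ne0$. These pairs also total at most $C\Lambda^2/\Delta$.

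Every pair $j\le i<l$ contributes a nonnegative amount. On the event in the lemma, the pair $(i,i+1)$ alone contributes at least $1/(4\delta\Delta)$. The claim follows. ∎

**Lemma E.4 (Perturbation near the edge).** Let $M\ge1$ satisfy $M^4\rho\to0$. Let $w$ be chosen independently of $U$ given $S_0$, with $\eta=\operatorname{Im}w\ge\Delta$. Work on the event $|m_0(w)-m(\lambda_+)|\le M\rho$, and put
$$\mathcal D=\{z:|z-w|\le M\eta,\ \operatorname{dist}(z,\operatorname{spec}S_0)\ge\eta/M\}.$$
Then $\sup_{\mathcal D}\|R_a-R_0\|_F=O_P(M^5\rho/\eta)$. Moreover, whp, for every real $x\in\mathcal D$ the matrix $S_a$ has exactly $k_a$ more eigenvalues above $x$ than $S_0$.

*Proof.* The conditional mean of $\|R_0(w)U\|_F^2$ is at most $C\operatorname{Im}m_0(w)/\eta\le CM\rho/\eta$. For $z\in\mathcal D$ we have $|s_l-w|\le2M^2|s_l-z|$ for all $l$. Hence, uniformly on $\mathcal D$,
$$\|R_0(z)U\|_F^2=O_P(M^5\rho/\eta),\qquad \|G(z)-G(w)\|\le2M^3\eta\,\|R_0(w)U\|_F^2=O_P(M^4\rho).$$
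By (4), $G(w)=m_0(w)\Gamma+O_P(\sqrt M\rho)$. So $G=m(\lambda_+)\Gamma+o_P(1)$ on $\mathcal D$.

The matrix $I+Y_a^\top R_0Y_a$ is therefore asymptotically diagonal. Its diagonal entries are $(\sqrt c-h_j)/(c+\sqrt c)$ if $Y_a=\widetilde Y$, and $\sqrt c/(c+\sqrt c)$ otherwise. Its inverse is bounded, so (5) gives the first claim.

For real $x$, take the two Schur complements of
$$\begin{pmatrix}S_0-x&Y_a\\Y_a^\top&-I\end{pmatrix}.$$
By Sylvester's law of inertia, the difference of the two eigenvalue counts equals the number of negative eigenvalues of $I+Y_a^\top R_0(x)Y_a$. That number is $k_a$. ∎
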